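\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\T}{\mathcal{T}}
\DeclareMathOperator{\tr}{tr}

\title{Condition Corruption Helps Diffusion Models\\
Beyond Gaussian Data and Linear Denoisers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Conditional diffusion models (DMs) often improve when noise is added to their condition embeddings during training. Chen et al.\ (2024) analyzed this effect for isotropic Gaussian classes and linear denoisers. With $n$ samples per class in dimension $d$, they obtained an expected gain of $\Omega(\gamma^2d/n)$ in squared 2-Wasserstein distance for noise variance $\gamma^2=O(1/n)$. We prove a gain of this form, in Fr\'echet distance, for every distribution with finite nonsingular covariance and for all $n$ and $d$. In the Gaussian model, where the two distances agree, the range grows to $\gamma^2\lesssim\min\{1,d/n\}$. For $d\le n$ the guaranteed gain rises from order $d/n^2$ to order $d^2/n^2$. We prove matching upper bounds and find the exact constants. We then remove the linearity assumption. For an unrestricted denoiser, slight corruption lowers the expected squared 2-Wasserstein error of every class with full support. On high-dimensional Gaussian mixtures, this gain is asymptotically $\sqrt{2d/\log n}$ times the gain in entropy, minus a penalty for class separation. We also correct the earlier formula for the generated covariance.
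\end{abstract}

\section{Introduction}

Conditional DMs \cite{ho,song} learn from pairs of data and conditions, and one would expect more accurate conditions to give a better model. Chen et al.\ \cite{chen} observed that a small amount of corruption does the opposite of harm: it improves sample quality and diversity. They turned this observation into a training method that perturbs the condition embedding.

Their main theoretical result \cite[Theorem 2]{chen} concerns a class $\N(\mu,I)$ in $\R^d$ with $\|\mu\|$ constant, learned from $n$ samples by a linear denoiser. It states that embedding noise of level $\gamma=O(n^{-1/2})$ lowers the expected squared 2-Wasserstein error by $\Omega(\gamma^2d/n)$. This certifies a gain of order at most $d/n^2$ and does not say where corruption starts to hurt. It also leaves open whether the effect depends on Gaussian data or on the linear network.

We address these questions with the same training objective and sampler. Our results are as follows.
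\begin{itemize}
\item \textbf{Gaussian data are not needed.} For linear denoisers, we give an explicit lower bound on the gain in Fr\'echet distance that uses only the mean and covariance of the class. It holds for all $n$ and $d$, and it is the exact worst case for centered classes (Theorem~\ref{thm:free}).
\item \textbf{The critical noise variance is of order $d/n$.} In the model of \cite{chen}, the best gain is $\Theta(\min\{d^2/n^2,d/n\})$. We find the best noise level and the threshold for harm with exact constants as $d/n\to0$, and the whole gain curve when $d$ is proportional to $n$ (Theorem~\ref{thm:sharp}).
\item \textbf{Linear denoisers are not needed.} For the unrestricted minimizer of the training loss, slight corruption helps in 2-Wasserstein distance for every class with full support, whatever the other classes are (Theorem~\ref{thm:unres}). In high dimension we obtain an asymptotic identity between the gains in quality and diversity, and from it the best noise level (Theorem~\ref{thm:high}).
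\end{itemize}

\section{Preliminary}

\textbf{Diffusion Models.} Put $r_t=e^{-t}$ and $\sigma_t=\sqrt{1-e^{-2t}}$. The forward process sends a point $x$ to $r_tx+\sigma_t\epsilon$, where $\epsilon\sim\N(0,I)$. A denoiser $\epsilon_\theta$ provides the score estimate $-\epsilon_\theta/\sigma_t$. To sample, one starts from $\N(0,I)$ at time $T$ and runs the probability flow ODE \cite{song} down to time $t_0$. The \emph{generated distribution} is the limit of the output law as $T\to\infty$ and then $t_0\to0$. As in the analysis of \cite{chen}, no guidance is used.

\textbf{Condition Corruption.} Let $(x_i,y_i)_{i\le N}$ be the training pairs and $c(y)$ the one-hot embedding of a label. At each $t>0$, training minimizes
\begin{equation}\label{eq:loss}
\frac1N\sum_{i=1}^N\E_{\epsilon,\xi}\big\|\epsilon-\epsilon_\theta\big(r_tx_i+\sigma_t\epsilon,\ t,\ c(y_i)+\gamma\xi\big)\big\|^2,
\end{equation}
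where $\xi$ is independent noise with mean zero and identity covariance. Sampling from class $k$ uses the clean embedding $c(k)$. The clean model has $\gamma=0$.

\textbf{Evaluation Metrics.} For distributions $P,Q$ with means $\mu_P,\mu_Q$ and covariances $C_P,C_Q$, the squared Fr\'echet distance is
\[
\F(P,Q)=\|\mu_P-\mu_Q\|^2+\tr C_P+\tr C_Q-2\tr\big(C_P^{1/2}C_QC_P^{1/2}\big)^{1/2}.
\]
This is the formula underlying FID \cite{fid}. It equals $\W_2^2(P,Q)$ when both distributions are Gaussian \cite{gelbrich}.

\section{Theoretical Analysis}

This section states the results. All proofs are in Appendix~\ref{app}.

\textbf{Data Distribution.} The labels are fixed. The points $x_i\in\R^d$ are drawn independently from their class distributions, which have finite second moments. We study one class $k$, with distribution $P$, mean $\mu$ and covariance $C$, and we write $\rho=\|\mu\|^2$. Its training points are $x_1,\dots,x_n$, and
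\[
m=\frac1n\sum_{i\le n}x_i,\qquad S=\frac1n\sum_{i\le n}(x_i-m)(x_i-m)^\top .
\]
The remaining $n'=N-n$ points are called \emph{foreign}.

\textbf{Linear Denoisers.} The network of \cite{chen} maps $(x,c)$ to $W_t^kx+V_t^kc$, with separate parameters for each class. By Lemma~\ref{lem:lin}, it generates
\begin{equation}\label{eq:Qlin}
Q_a=\N\big((1-a)m,\ S_a\big),\qquad S_a=S+a\,mm^\top,\qquad a=\frac{\gamma^2}{1+\gamma^2}.
\end{equation}
Lemmas 2 and 4 of \cite{chen} have $\|m\|^2I$ in place of $mm^\top$. The two agree for $d=1$, but in higher dimension the minimizer of the loss gives the rank-one term. We therefore derive our results directly from \eqref{eq:loss}. The order $d/n$ of the threshold is the same under either formula (Appendix~\ref{app:sharp}).

\textbf{Unrestricted Denoisers.} Here we minimize \eqref{eq:loss} over all continuous functions, with Gaussian $\xi$ and $n'\ge1$. By Lemma~\ref{lem:unres}, the generated distribution is
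\begin{equation}\label{eq:Qun}
\widehat Q_\eta=\frac{1-\eta}{n}\sum_{i\le n}\delta_{x_i}+\frac{\eta}{n'}\sum_{j>n}\delta_{x_j},
\qquad \eta=\frac{n'e^{-1/\gamma^2}}{n+n'e^{-1/\gamma^2}},
\end{equation}
with $\eta=0$ for the clean model.

\subsection{Generation Diversity: Linear vs.\ Unrestricted Denoisers}

Let $H$ denote differential entropy for Gaussian laws and Shannon entropy for discrete laws. Put $h(\eta)=-\eta\log\eta-(1-\eta)\log(1-\eta)$.

\begin{theorem}\label{thm:ent}
If $S$ is nonsingular, then $H(Q_a)-H(Q_0)=\frac12\log(1+a\,m^\top S^{-1}m)$. For $P=\N(\mu,I)$ and $n\ge2d+4$, its expectation is at most $\gamma^2(\rho+\frac12)$. If the training points are distinct, then
\[
H(\widehat Q_\eta)-H(\widehat Q_0)=\mathcal H(\eta):=h(\eta)+\eta\log(n'/n).
\]
\end{theorem}

Both entropy gains increase with $\gamma$, which supports the qualitative conclusion of \cite[Theorem 1]{chen}. The factor $d$ in the rate $\Theta(\gamma^2d)$ stated there does not survive the correction in \eqref{eq:Qlin}.

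\subsection{Generation Quality: Linear Denoisers}

Define the expected gain
\[
\Delta(a)=\E\big[\F(P,Q_0)-\F(P,Q_a)\big],\qquad 0\le a\le1,
\]
where $a=1$ stands for the limit $\gamma\to\infty$. For Gaussian $P$, this is the quantity studied in \cite[Theorem 2]{chen}.

\begin{theorem}\label{thm:free}
Let $n,d\ge1$, and let $P$ be any distribution with covariance $C\succ0$. Put $v=\tr C/n$ and
\[
\kappa=\int_0^\infty(\mu^\top e^{-sC}\mu)^2\,ds\le\frac{\rho^2}{2\lambda_{\min}(C)},\qquad
A=v+\frac{\rho}{2n},\qquad B=v+\rho+\frac{\rho}{4n}+\frac\kappa2 .
\]
Then $\Delta$ is strictly concave, and for every $a\in[0,1]$,
\begin{equation}\label{eq:free}
\Delta(a)\ge Aa-Ba^2 .
\end{equation}
In particular, $\Delta(a)\ge\gamma^2\tr C/(3n)$ whenever $\gamma^2\le A/(2B)$, and $\max_a\Delta(a)\ge A^2/(4B)$.

If $\mu=0$, then for all $n$, $d$, $C$ and $a$, the right side of \eqref{eq:free} equals the infimum of $\Delta(a)$ over all distributions with mean $0$ and covariance $C$.
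\end{theorem}

The proof is in Appendix~\ref{app:free}. It needs no moments beyond the second, and $S$ may be singular. When $C=I$ and $\rho$ is bounded, the theorem gives the gain $\Omega(\gamma^2d/n)$ for all $\gamma^2$ up to a constant multiple of $\min\{1,d/n\}$. This enlarges the range of $\gamma^2$ in \cite{chen} by a factor of order $\min\{n,d\}$.

By strict concavity, $\Delta$ has a unique maximizer $a_*$. There is also a threshold $a_c\in(0,1]$ such that $\Delta>0$ on $(0,a_c)$ and $\Delta<0$ on $(a_c,1]$. The next theorem locates both in the Gaussian model.

\begin{theorem}\label{thm:sharp}
Let $P=\N(\mu,I)$, $\alpha=d/n$ and $R=\rho+\alpha$.
\begin{enumerate}
\item[(i)] For fixed $\rho>0$ and all $n,d\ge1$, with constants depending only on $\rho$,
\[
a_c=\Theta(\min\{\alpha,1\}),\qquad \Delta(a_*)=\Theta(\min\{\alpha^2,\alpha\}).
\]
\item[(ii)] Put $L=2\alpha+\frac{3d+7}{8n}R$ and $M=R+\frac14R^2$. There is an absolute constant $\alpha_0>0$ such that, for $\alpha\le\alpha_0$, each of the ratios
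\[
\frac{a_c}{\min\{1,L/M\}},\qquad \frac{a_*}{L/(2M)},\qquad \frac{\Delta(a_*)}{L^2/(4M)}
\]
is $1+O(\sqrt\alpha)$, uniformly in $n$, $d$ and $\mu$.
\item[(iii)] Suppose that $n,d\to\infty$ with $\rho$ fixed and $d/n$ tending to a limit in $(0,\infty)$, again denoted $\alpha$. Then for every $a\in[0,1]$,
\[
\Delta(a)\to2\alpha a-Ra(1+a)+\frac2\pi\int_0^\infty\log\big(1+aR\,s_\alpha(u^2)\big)\,du,
\]
where $s_\alpha(x)$ is the positive root of $\alpha xs^2+(x+1-\alpha)s=1$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:sharp}. For example, if $\rho>0$ is fixed and $1\ll d\ll n$, the best noise variance and its gain are
\[
\gamma_*^2\sim\frac{16+3\rho}{4\rho(4+\rho)}\cdot\frac dn,\qquad
\Delta(a_*)\sim\frac{(16+3\rho)^2}{64\rho(4+\rho)}\cdot\frac{d^2}{n^2}.
\]
Corruption becomes harmful at $\gamma^2\sim2\gamma_*^2$.

\subsection{Generation Quality: Unrestricted Denoisers}

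An unrestricted denoiser reproduces training points, and corruption makes it return points from other classes. This can still reduce the transport cost. A foreign point outside the convex hull of $x_1,\dots,x_n$ is a cheaper destination for part of the tail of $P$. Define
\[
G(\eta)=\W_2^2(P,\widehat Q_0)-\W_2^2(P,\widehat Q_\eta),\qquad \Gamma(\eta)=\E\,G(\eta).
\]

\begin{theorem}\label{thm:unres}
Let $n,n',d\ge1$, and let the other classes be arbitrary.
\begin{enumerate}
\item[(i)] If $P$ gives positive mass to every open half-space, then $\Gamma(\eta)/\eta\to+\infty$ as $\eta\downarrow0$. In particular, $\Gamma(\eta)>0$ for all sufficiently small $\gamma>0$.
\item[(ii)] If $P=\N(\mu,I)$, then for every fixed training set, as $\eta\downarrow0$,
\[
G(\eta)=2\eta\sqrt{2\log(1/\eta)}\,\Big(\frac1{n'}\sum_{j>n}\operatorname{dist}\big(x_j,\operatorname{conv}\{x_1,\dots,x_n\}\big)+o(1)\Big).
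\]
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:unres}. In high dimension we can describe all noise levels at once.

\begin{theorem}\label{thm:high}
Let class $y$ have distribution $\N(\mu_y,I)$, and put
\[
D=\max_{y,y'}\|\mu_y-\mu_{y'}\|,\qquad \bar D^2=\frac1{n'}\sum_{j>n}\|\mu_{y_j}-\mu_k\|^2,\qquad \tau=\sqrt{\frac{2d}{\log n}} .
\]
Suppose that $n\to\infty$, $n'/n\to\lambda\in(0,\infty)$, $\log^3n=o(d)$ and $D^2=o(d/\log n)$. Then, uniformly in $\gamma\ge0$,
\begin{equation}\label{eq:high}
\Gamma(\eta)=\tau\,\mathcal H(\eta)-\eta\bar D^2+o(\tau).
\end{equation}
If also $\bar D^2/\tau\to\zeta\in(0,\infty)$, then $\sup_\gamma\Gamma(\eta)\sim\tau\log(1+\lambda e^{-\zeta})$. A sequence of noise levels attains this supremum up to $o(\tau)$ if and only if $\gamma^2\to1/\zeta$.
\end{theorem}

The proof is in Appendix~\ref{app:high}. By \eqref{eq:high}, each unit of the entropy gained in Theorem~\ref{thm:ent} is worth $\tau$ in squared Wasserstein distance. When the class means are bounded, as in \cite{chen}, every fixed $\gamma>0$ gives a gain of order $\sqrt{d/\log n}$ in this regime. When $\bar D^2$ is of order $\tau$, the best noise variance is asymptotically $\tau/\bar D^2$.

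\section{Related Work}

\textbf{Learning with Corrupted Conditions.} The question, the linear model and the division of the gain into mean and covariance terms come from Chen et al.\ \cite{chen}. Their proof applies Jensen's inequality to eigenvalues. Our proof of Theorem~\ref{thm:free} uses an operator version, preceded by a variational bound that handles the dependence between $m$ and $S$. Maduabuchi et al.\ \cite{cat} extend the method to video with low-rank noise, and bound the entropy increase and the Wasserstein displacement caused by the perturbation. We know of no later result that enlarges the range in \cite[Theorem 2]{chen} or proves a converse to it. Somepalli et al.\ \cite{somepalli} randomize conditions to reduce copying. Na et al.\ \cite{na} express the score under label noise as a combination of clean class scores, which is analogous to the mixture in \eqref{eq:Qun}.

\textbf{Regularization and Memorization.} Training with input noise acts as a ridge penalty \cite{bishop}, and a small ridge penalty lowers mean squared error \cite{hoerl}. These classical facts account for the mean term of our linear analysis. Wang et al.\ \cite{wang} study linear denoisers by random matrix methods, and Kim and Lee \cite{kim} study conditional random-feature denoisers. The fact that exact minimizers reproduce the training set is well known \cite{pidstrigach}.

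\textbf{Gaussian Processes and Transport.} The maximal correlation used for Theorems~\ref{thm:unres} and~\ref{thm:high} is Fernique's functional \cite{fernique}. Its relation to suprema of non-centered processes and to comparison inequalities is developed by Liu \cite{liu} and van Handel \cite{vh}. We use this relation together with the Sudakov--Fernique inequality.

\section{Conclusion and Limitation}

Slight condition corruption provably helps without Gaussian data and without a linear network. For Gaussian mixtures we determined the size of the gain and the best noise level for both kinds of denoiser.

The results have three limitations. First, they assume exact training, fresh embedding noise at each step, and sampling without guidance. Second, for non-Gaussian classes Theorem~\ref{thm:free} concerns the Fr\'echet distance, and we do not claim it for $\W_2$. Third, the unrestricted model outputs only training points, so its smaller transport error does not mean that it produces new samples.

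\appendix
\section{Derivations and Proofs}\label{app}

\subsection{Preliminaries}

We use the following standard facts.

\textbf{(F1) Matrix Square Roots} \cite{bhatia}. On positive semidefinite matrices, $K\mapsto K^{1/2}$ is operator monotone and operator concave. In particular, $\E K^{1/2}\preceq(\E K)^{1/2}$ for integrable $K\succeq0$.

\textbf{(F2) Gaussian Samples} \cite{muirhead}. If $P=\N(\mu,I)$, then $m\sim\N(\mu,I/n)$ is independent of $S$, and $nS$ is a standard Wishart matrix with $n-1$ degrees of freedom. The law of $S$ is invariant under orthogonal conjugation, and
\[
\E S^2=\frac{(n-1)(n+d)}{n^2}I,\qquad \E S^{-1}=\frac{n}{n-d-2}I\quad(n>d+2).
\]

\textbf{(F3) Wishart Spectra} \cite{ds,mp}. For $p\ge d$, the singular values of a $p\times d$ standard Gaussian matrix are all within $\sqrt d+s$ of $\sqrt p$ with probability at least $1-2e^{-s^2/2}$. In the setting of (F2), integrating this bound gives $\E\|S-I\|_{\rm op}^6=O((d/n)^3)$ for $d<n$. If $n,d\to\infty$ and $d/n\to\alpha\in(0,\infty)$, then $d^{-1}\tr(S+xI)^{-1}\to s_\alpha(x)$ in probability for each $x>0$.

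\textbf{(F4) Kantorovich Duality} \cite{villani}. For an integrable random vector $U\in\R^N$ and a probability vector $p$,
\[
\max_{J\sim p}\E U_J=\inf_{w\in\R^N}\Big\{\E\max_i(U_i-w_i)+\sum_ip_iw_i\Big\},
\]
where the maximum is over couplings of $U$ with an index $J$ of law $p$.

\textbf{(F5) Gaussian Comparison and Concentration} \cite{adler,blm}. If Gaussian vectors $U,U'$ have equal means and $\operatorname{Var}(U_i-U_j)\le\operatorname{Var}(U_i'-U_j')$ for all $i,j$, then $\E\max_iU_i\le\E\max_iU_i'$. A 1-Lipschitz function $Z$ of a standard Gaussian vector satisfies $\operatorname{Var}Z\le1$ and $\E e^{s(Z-\E Z)}\le e^{s^2/2}$ for all real $s$.

\textbf{(F6) Gaussian Maxima} \cite[Chapters 1--2]{resnick}. Let $Y_n$ be the maximum of $n$ independent standard normal variables, and let $b_n$ be the normal $(1-1/n)$-quantile. Then $\sqrt{2\log n}\,(Y_n-b_n)$ is uniformly integrable and converges in law to the standard Gumbel distribution. If $n'/n\to\lambda\in(0,\infty)$, then $\sqrt{2\log n}\,(b_{n'}-b_n)\to\log\lambda$.

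\subsection{The Optimal Denoisers and Their Generated Distributions}

Let $Q$ be Gaussian or finitely supported, and let $q_t$ be the density of $r_tx+\sigma_t\epsilon$ with $x\sim Q$. A denoiser equal to $-\sigma_t\nabla\log q_t$ generates $Q$. Indeed, its probability flow maps $q_T$ to $q_{t_0}$ \cite{song}. If the flow starts from $\N(0,I)$ instead, the output changes in total variation by at most the distance between $q_T$ and $\N(0,I)$, which tends to zero. Finally, $q_{t_0}\to Q$ weakly as $t_0\to0$.

\begin{lemma}[Linear denoiser]\label{lem:lin}
At the embedding $c(k)$, the optimal linear denoiser is
\[
x\mapsto\sigma_t(\sigma_t^2I+r_t^2S_a)^{-1}\big(x-r_t(1-a)m\big).
\]
It generates the distribution $Q_a$ in \eqref{eq:Qlin}.
\end{lemma}

\begin{proof}
Drop the indices $t,k$ and put $b=Vc(k)$. Up to the factor $n/N$, the contribution of class $k$ to \eqref{eq:loss} is
\[
r^2\tr(WSW^\top)+\|rWm+b\|^2+\gamma^2\|V\|_F^2+\|\sigma W-I\|_F^2 .
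\]
Since $c(k)$ is a unit vector, $\|V\|_F\ge\|b\|$, with equality for $V=b\,c(k)^\top$. The function $\|rWm+b\|^2+\gamma^2\|b\|^2$ is minimized at $b=-(1-a)rWm$, with value
\[
ar^2\|Wm\|^2=ar^2\tr(Wmm^\top W^\top).
\]
It remains to minimize $r^2\tr(WS_aW^\top)+\|\sigma W-I\|_F^2$. The unique minimizer is $W=\sigma(\sigma^2I+r^2S_a)^{-1}$. The resulting denoiser is $-\sigma_t\nabla\log q_t$ for $Q=Q_a$.
\end{proof}

\begin{lemma}[Unrestricted denoiser]\label{lem:unres}
For Gaussian $\xi$, the optimal continuous denoiser generates the distribution $\widehat Q_\eta$ in \eqref{eq:Qun}.
\end{lemma}

\begin{proof}
Let $J$ be uniform on $\{1,\dots,N\}$. The loss is minimized by the conditional expectation of $\epsilon$ given $(r_tx_J+\sigma_t\epsilon,\ c(y_J)+\gamma\xi)$. For $\gamma>0$ this pair has a positive density, so the unique continuous minimizer is
\[
(x,c)\mapsto\frac{\sum_i\omega_i\,(x-r_tx_i)/\sigma_t}{\sum_i\omega_i},\qquad
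\omega_i=\exp\Big(-\frac{\|x-r_tx_i\|^2}{2\sigma_t^2}-\frac{\|c-c(y_i)\|^2}{2\gamma^2}\Big).
\]
At $c=c(k)$, the embedding contributes a factor $1$ to $\omega_i$ for $i\le n$, and a factor $e^{-1/\gamma^2}$ for $i>n$. The denoiser is therefore $-\sigma_t\nabla\log q_t$ for $Q=\widehat Q_\eta$. For $\gamma=0$, conditioning on $c(k)$ makes $J$ uniform on $\{1,\dots,n\}$, which gives $\widehat Q_0$.
\end{proof}

\subsection{Generation Diversity}

\begin{proof}[Proof of Theorem~\ref{thm:ent}]
The first formula follows from $\det S_a=(1+a\,m^\top S^{-1}m)\det S$. By (F2) and $\log(1+x)\le x$, its expectation is at most
\[
\frac a2\Big(\rho+\frac dn\Big)\frac n{n-d-2}\le\gamma^2\Big(\rho+\frac12\Big).
\]
The last formula follows from $H(\widehat Q_\eta)=h(\eta)+(1-\eta)\log n+\eta\log n'$.
\end{proof}

\subsection{Generation Quality: Linear Denoisers}

\subsubsection{Arbitrary Distributions}\label{app:free}

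Put $f(K)=\tr(C^{1/2}KC^{1/2})^{1/2}$. This is the nuclear norm of $C^{1/2}K^{1/2}$, so
\begin{equation}\label{eq:fbound}
0\le f(K)\le(\tr C\,\tr K)^{1/2}.
\end{equation}
We have $\E\|(1-a)m-\mu\|^2=(1-a)^2v+a^2\rho$ and $\E\|m\|^2=\rho+v$. Hence
\begin{equation}\label{eq:identity}
\Delta(a)=va(1-a)-\rho a(1+a)+2\,\E\big[f(S_a)-f(S)\big].
\end{equation}
The next lemma bounds the last term without assuming that $m$ and $S$ are independent.

\begin{lemma}\label{lem:cov}
Under the assumptions of Theorem~\ref{thm:free},
\[
2\,\E\big[f(S_a)-f(S)\big]\ge\rho a+\frac{\rho}{2n}\Big(a-\frac{a^2}2\Big)-\frac{\kappa a^2}2 .
\]
\end{lemma}

\begin{proof}
Put $u=C^{1/2}m$, $z=C^{-1/2}\mu$ and $K_b=C^{1/2}S_bC^{1/2}=K_0+b\,uu^\top$ for $b\in[0,1]$. For $\varepsilon>0$,
\[
\frac{d}{db}\,2\tr(K_b+\varepsilon I)^{1/2}=u^\top(K_b+\varepsilon I)^{-1/2}u\ge2z^\top u-z^\top(K_b+\varepsilon I)^{1/2}z .
\]
The inequality follows by expanding $\|(K_b+\varepsilon I)^{-1/4}u-(K_b+\varepsilon I)^{1/4}z\|^2\ge0$. Integrate over $b\in[0,a]$, let $\varepsilon\to0$, and then take expectations. Since $\E z^\top u=\rho$, (F1) gives
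\begin{equation}\label{eq:var}
2\,\E\big[f(S_a)-f(S)\big]\ge\int_0^a\Big(2\rho-z^\top(\E K_b)^{1/2}z\Big)\,db .
\end{equation}

We next bound the square root. Let $\Lambda=\int_0^\infty e^{-sC}\mu\mu^\top e^{-sC}ds$. Then $\Lambda\succeq0$, $C\Lambda+\Lambda C=\mu\mu^\top$ and $\mu^\top\Lambda\mu=\kappa$. With $\Lambda_b=b\Lambda-\frac{1-b}{2n}I$, we have
\[
\E S_b=C+b\mu\mu^\top-\frac{1-b}nC=C+C\Lambda_b+\Lambda_bC .
\]
Set $Y=C^{1/2}\Lambda_bC^{1/2}$. Then $\E K_b=C^2+CY+YC\preceq(C+Y)^2$. Also $C+Y\succeq0$, because $\Lambda_b\succeq-I/2$. By (F1), $(\E K_b)^{1/2}\preceq C+Y$, and so
\[
z^\top(\E K_b)^{1/2}z\le\rho+\mu^\top\Lambda_b\mu=\rho+b\kappa-\frac{(1-b)\rho}{2n}.
\]
Substituting this into \eqref{eq:var} proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:free}]
The function $f$ is concave by (F1), and $v>0$. Thus \eqref{eq:identity} is strictly concave in $a$. Lemma~\ref{lem:cov} and \eqref{eq:identity} give \eqref{eq:free}.

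Note that $A\le B$. If $\gamma^2\le A/(2B)$, then $\frac23\gamma^2\le a\le A/(2B)$, so $\Delta(a)\ge Aa/2\ge v\gamma^2/3$. The choice $a=A/(2B)$ gives $\Delta(a)\ge A^2/(4B)$.

For the last claim, let $\mu=0$ and take $P=(1-\varepsilon)\delta_0+\varepsilon\N(0,C/\varepsilon)$, which has covariance $C$. Then $S_a=0$ outside an event of probability at most $n\varepsilon$, and $\E\tr S_a\le\tr C$. By \eqref{eq:fbound} and Cauchy--Schwarz,
\[
0\le\E[f(S_a)-f(S)]\le\sqrt{n\varepsilon}\,\tr C .
\]
As $\varepsilon\to0$, \eqref{eq:identity} therefore tends to $va(1-a)=Aa-Ba^2$.
\end{proof}

\subsubsection{Gaussian Distributions}\label{app:sharp}

Let $P=\N(\mu,I)$. Fix a unit vector $e$, and put
\[
q=\|m\|^2,\qquad \psi(t)=2\,\E\big[\tr(S+t\,ee^\top)^{1/2}-\tr S^{1/2}\big].
\]
The moments of a Gaussian vector give
\begin{equation}\label{eq:q}
\E q=R,\qquad \operatorname{Var}q=\frac{4\rho}n+\frac{2d}{n^2}\le\frac{4R}n,\qquad \E q^j=O(R^j)\quad(j\le4).
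\end{equation}
By the independence and invariance in (F2), the identity \eqref{eq:identity} becomes
\begin{equation}\label{eq:gauss}
\Delta(a)=2\alpha a-Ra^2+\E\big[\psi(aq)-aq\big].
\end{equation}
For $x\ge0$ we have $\sqrt x=\pi^{-1}\int_0^\infty\log(1+x/u^2)\,du$. Applying this to eigenvalues and using the rank-one determinant formula gives
\begin{equation}\label{eq:psi}
\psi(t)=\frac2\pi\int_0^\infty\E\log\big(1+t\,e^\top(S+u^2I)^{-1}e\big)\,du\le2\sqrt t .
\end{equation}

\begin{lemma}\label{lem:psi}
Let $\beta=(3d+7)/(8n)$. For $\alpha\le1/10$ and $t\ge0$, we have $0\le\psi'(t)\le\sqrt2$ and
\[
\psi'(t)=1+\beta-\frac t2+O\big(\alpha^{3/2}+t^2+t^3\big),
\]
with an absolute implied constant.
\end{lemma}

\begin{proof}
Put $U=S-I+t\,ee^\top$ and $Z=e^\top(I+U)^{-1/2}e$. Then
\[
Z^2\le e^\top(I+U)^{-1}e\le e^\top S^{-1}e,
\]
and the right side has expectation at most $2$ by (F2). We may therefore differentiate under the expectation, and $\psi'(t)=\E Z\le\sqrt2$.

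There is an absolute constant $c_0$ such that
\[
\big|(1+x)^{-1/2}-1+\tfrac12x-\tfrac38x^2\big|\le c_0|x|^3(1+x)^{-1/2}\qquad(x>-1).
\]
Indeed, the left side divided by $|x|^3(1+x)^{-1/2}$ is continuous away from $0$ and has finite limits at $-1$, $0$ and $\infty$. By the spectral theorem, Cauchy--Schwarz and (F3),
\[
\big|\psi'(t)-1+\tfrac12\E e^\top Ue-\tfrac38\E e^\top U^2e\big|\le c_0\,\E\big[\|U\|_{\rm op}^3Z\big]=O(\alpha^{3/2}+t^3).
\]
Finally, (F2) gives
\[
\E e^\top Ue=t-\frac1n,\qquad \E e^\top U^2e=\frac{d+1}n-\frac d{n^2}-\frac{2t}n+t^2 .
\]
Since $d/n^2\le\alpha^2$ and $2t/n\le\alpha^2+t^2$, the expansion follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
\textbf{Part (ii).} Since $\psi'$ is bounded, we may differentiate \eqref{eq:gauss}. Lemma~\ref{lem:psi} and \eqref{eq:q} give
\begin{align*}
\Delta'(a)&=2\alpha-2Ra+\E\big[q(\psi'(aq)-1)\big]\\
&=L-2Ma+O\Big(\frac{aR}n+R\big[\alpha^{3/2}+(aR)^2+(aR)^3\big]\Big).
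\end{align*}
From $\frac38\alpha\le\beta\le\frac54\alpha$ and $R\ge\alpha$, we obtain
\[
L\ge\tfrac38\alpha(1+R),\qquad \frac LM\le\frac{5\alpha}R,\qquad \frac L{2M}\le1+\alpha .
\]
On the interval $0\le a\le\min\{1,2L/M\}$ we have $aR\le10\alpha$. The error term is then $O(\alpha^2+R\alpha^{3/2})=O(\sqrt\alpha\,L)$. Thus, for some $\varepsilon=O(\sqrt\alpha)$ and all $a$ in this interval,
\begin{equation}\label{eq:quad}
|\Delta'(a)-(L-2Ma)|\le\varepsilon L,\qquad |\Delta(a)-(La-Ma^2)|\le\varepsilon La .
\end{equation}
Choose $\alpha_0\le1/10$ so that $\varepsilon\le1/2$. By concavity and the second inequality, $a_c$ lies between the two numbers $\min\{1,(1\pm\varepsilon)L/M\}$. By concavity and the first inequality, $a_*$ lies between the two numbers $\min\{1,(1\pm\varepsilon)L/(2M)\}$. Since $L/(2M)\le1+\alpha$, we get $a_*=(1+O(\sqrt\alpha))L/(2M)$. Substitution into \eqref{eq:quad} gives the formula for $\Delta(a_*)$.

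\textbf{Part (i).} Here $A\ge\alpha$ and $B\le\alpha+\frac54\rho+\frac14\rho^2$. The lower bounds follow from $a_c\ge A/B$ and $\Delta(a_*)\ge A^2/(4B)$. For $\alpha\le\alpha_0$, the upper bounds follow from part (ii), because $L=O_\rho(\alpha)$ and $M\ge\rho$. For $\alpha>\alpha_0$, use $a_c\le1$ and $\Delta\le2\alpha+1$. The latter follows from \eqref{eq:gauss}, since \eqref{eq:psi} gives $\psi(t)-t\le2\sqrt t-t\le1$.

\textbf{Part (iii).} By invariance, we may take $e$ in \eqref{eq:psi} to be uniform on the sphere and independent of $(S,q)$. Fix $u>0$. Given $S$, the variable $e^\top(S+u^2I)^{-1}e$ has mean $d^{-1}\tr(S+u^2I)^{-1}$ and variance at most $2/(du^4)$. By (F3), it tends to $s_\alpha(u^2)$ in probability. Also $q\to R$ in $L^2$ by \eqref{eq:q}.

The variable $\log(1+aq\,e^\top(S+u^2I)^{-1}e)$ lies in $[0,q/u^2]$, so it is uniformly integrable. Its expectation therefore tends to $\log(1+aRs_\alpha(u^2))$. By Jensen's inequality, that expectation is at most $\log(1+\sup_n\E q/u^2)$, which is integrable in $u$. Dominated convergence in \eqref{eq:psi} and \eqref{eq:gauss} finishes the proof.
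\end{proof}

\textbf{The Isotropic Formula.} Suppose that $S_a$ is replaced by $S+a\|m\|^2I$, as in \cite{chen}. Then \eqref{eq:gauss} holds with its last term multiplied by $d$, and with $\psi'(t)=\E e^\top(S+tI)^{-1/2}e$. The proof of Lemma~\ref{lem:psi} applies unchanged to $U=S-I+tI$. Put $\tilde L=2\alpha+d\beta R$ and $\tilde M=R+dR^2/4$. Again $\tilde L/\tilde M\le5\alpha/R$, and the error term is now $O(\alpha^2+dR\alpha^{3/2})=O(\sqrt\alpha\,\tilde L)$. So \eqref{eq:quad} holds with $\tilde L,\tilde M$ in place of $L,M$. For fixed $\rho>0$ and small $d/n$, the threshold is again $\Theta(d/n)$.

\subsection{Generation Quality: Unrestricted Denoisers}

\subsubsection{Arbitrary Distributions}\label{app:unres}

The gain $G$ is unchanged when $P$ and all training points are translated together, so we assume $\mu=0$. We use the mixture in \eqref{eq:Qun} for all $\eta\in[0,1]$, and write $p_\eta$ for its weight vector. Fix the training set, let $X\sim P$, and define
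\[
\Phi(\eta)=\max_{J\sim p_\eta}\E\,X^\top x_J ,
\]
where the maximum is over couplings. Expanding the quadratic cost gives
\begin{equation}\label{eq:G}
G(\eta)=2\big[\Phi(\eta)-\Phi(0)\big]-\eta\Big(\frac1{n'}\sum_{j>n}\|x_j\|^2-\frac1n\sum_{i\le n}\|x_i\|^2\Big).
\end{equation}

For an integrable variable $Z$ with quantile function $F_Z^{-1}$, let $\T_Z(\eta)=\int_{1-\eta}^1F_Z^{-1}(u)\,du$. This is the maximum of $\E[Z\mathbf 1_E]$ over events $E$ of probability $\eta$, with auxiliary randomization allowed. It satisfies $\T_Z(\eta)\ge\eta\,\E Z$, and $\T_Z(\eta)/\eta\to\operatorname{ess\,sup}Z$ as $\eta\downarrow0$.

\begin{lemma}\label{lem:tail}
For $j>n$, put $z_j(x)=x^\top x_j-\max_{i\le n}x^\top x_i$ and $Z_j=z_j(X)$. Then
\[
(1-\eta)\Big[\Phi(0)+\frac1{n'}\sum_{j>n}\T_{Z_j}(\eta)\Big]\le\Phi(\eta)\le(1+n\eta)\Phi(0)+\sum_{j>n}\T_{Z_j}(\eta/n').
\]
\end{lemma}

\begin{proof}
We start with a way to adjust the law of an index. Suppose that $J'$ is coupled with $X$ and has law $p'$, and that $\theta p'\le p$ coordinatewise for a probability vector $p$ and some $\theta\in[0,1]$. Using an independent coin, keep $J'$ with probability $\theta$. Otherwise draw an index independently of $X$ from $(p-\theta p')/(1-\theta)$. The result has law $p$. Since $\E X=0$,
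\begin{equation}\label{eq:mix}
\max_{J\sim p}\E X^\top x_J\ge\theta\,\E X^\top x_{J'} .
\end{equation}

\textbf{Lower Bound.} Let $(X,J)$ attain $\Phi(0)$, and let $E_j$ be an event attaining $\T_{Z_j}(\eta)$. Draw a foreign index $j$ uniformly and independently. Set $J'=j$ if $E_j$ occurs, and $J'=J$ otherwise. Since $X^\top x_j-X^\top x_J\ge Z_j$,
\[
\E X^\top x_{J'}\ge\Phi(0)+\frac1{n'}\sum_{j>n}\T_{Z_j}(\eta).
\]
The law $p'$ of $J'$ has $p_j'=\eta/n'$ for $j>n$ and $p_i'\le1/n$ for $i\le n$. Hence $(1-\eta)p'\le p_\eta$, and \eqref{eq:mix} gives the lower bound.

\textbf{Upper Bound.} Let $(X,J)$ attain $\Phi(\eta)$. Set $J'=J$ if $J\le n$. Otherwise let $J'$ maximize $X^\top x_i$ over $i\le n$. Then
\[
\E X^\top x_{J'}=\Phi(\eta)-\sum_{j>n}\E[Z_j\mathbf 1_{J=j}]\ge\Phi(\eta)-\sum_{j>n}\T_{Z_j}(\eta/n').
\]
The law of $J'$ is at most $(1+n\eta)p_0$. Apply \eqref{eq:mix} with $p=p_0$ and $\theta=1/(1+n\eta)$.
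\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:unres}]
\textbf{Part (i).} The support of $P$ is unbounded. It therefore contains points $w_l$ such that $\|w_l\|\to\infty$ and $w_l/\|w_l\|$ tends to a unit vector $e$. Since the training points are independent and every open half-space has positive $P$-mass, the event
\[
\{e^\top x_i<e^\top x_{n+1}\text{ for all }i\le n\}=\{z_{n+1}(e)>0\}
\]
has positive probability. The function $z_{n+1}$ is continuous and positively homogeneous. On this event it follows that $z_{n+1}(w_l)\to\infty$, and hence that $\operatorname{ess\,sup}Z_{n+1}=\infty$. Lemma~\ref{lem:tail} and \eqref{eq:G} then give $G(\eta)/\eta\to\infty$.

Mixing couplings shows that $\W_2^2(P,\cdot)$ is convex. Thus, for every training set, $G$ is concave with $G(0)=0$. Consequently $G(\eta)/\eta$ is nondecreasing as $\eta\downarrow0$, and is bounded below by the integrable variable $G(1)$. Monotone convergence gives $\Gamma(\eta)/\eta\to\infty$.

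\textbf{Part (ii).} Let $\pi_j$ be the projection of $x_j$ onto $\operatorname{conv}\{x_1,\dots,x_n\}$, and put $d_j=\|x_j-\pi_j\|$. Then
\[
z_j(x)\le x^\top(x_j-\pi_j)\le d_j\|x\|,
\]
with equality when $x$ is a positive multiple of $x_j-\pi_j$.

Suppose that $d_j>0$. For every $\varepsilon>0$, the event $z_j(X/\|X\|)>d_j-\varepsilon$ has positive probability and is independent of $\|X\|$. Since $\log\Pr(\|X\|>s)\sim-s^2/2$ as $s\to\infty$, we obtain $\log\Pr(Z_j>s)\sim-s^2/(2d_j^2)$. Hence $F_{Z_j}^{-1}(1-u)\sim d_j\sqrt{2\log(1/u)}$ as $u\downarrow0$. Integration gives
\[
\T_{Z_j}(\eta)=(d_j+o(1))\,\eta\sqrt{2\log(1/\eta)} .
\]
This also holds when $d_j=0$, because then $\eta\,\E Z_j\le\T_{Z_j}(\eta)\le0$. Both bounds in Lemma~\ref{lem:tail} therefore equal
\[
\Phi(0)+\eta\sqrt{2\log(1/\eta)}\,\Big(\frac1{n'}\sum_{j>n}d_j+o(1)\Big).
\]
The last term of \eqref{eq:G} is $O(\eta)$, so the claim follows.
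\end{proof}

\subsubsection{High-dimensional Gaussian Mixtures}\label{app:high}

We compare $\Phi$ with its analogue for independent standard normal variables $g_1,\dots,g_N$, namely
\[
\Psi(\eta)=\max_{J\sim p_\eta}\E g_J\in\big[0,\sqrt{2\log N}\big].
\]

\begin{lemma}\label{lem:compare}
For the Gaussian mixture of Theorem~\ref{thm:high} and every $\eta\in[0,1]$, the expectation of $\Phi(\eta)$ over the training set satisfies
\[
\big|\E\Phi(\eta)-\sqrt d\,\Psi(\eta)\big|\le\Big(1+2\sqrt{\log N}+\frac{D^2}{4\sqrt d}\Big)\sqrt{2\log N}.
\]
\end{lemma}

\begin{proof}
Put $\ell_{ij}=\|x_i-x_j\|/\sqrt2$, and let $\ell_-$ and $\ell_+$ be its minimum and maximum over $i\ne j$. For fixed data, $\operatorname{Var}(X^\top x_i-X^\top x_j)=2\ell_{ij}^2$. By (F5), for every $w\in\R^N$,
\[
\E\max_i(\ell_-g_i-w_i)\le\E\max_i(X^\top x_i-w_i)\le\E\max_i(\ell_+g_i-w_i).
\]
By (F4), it follows that
\begin{equation}\label{eq:sandwich}
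\ell_-\Psi(\eta)\le\Phi(\eta)\le\ell_+\Psi(\eta).
\end{equation}

Over the random data, $\ell_{ij}$ is the norm of a Gaussian vector with identity covariance and squared mean norm at most $D^2/2$. Its second moment lies in $[d,d+D^2/2]$, and its variance is at most $1$. Thus
\[
\sqrt d-1\le\E\ell_{ij}\le\sqrt d+\frac{D^2}{4\sqrt d}.
\]
There are fewer than $N^2$ pairs. The exponential bound in (F5) therefore gives, for either sign,
\[
\E\max_{i\ne j}\big[\pm(\ell_{ij}-\E\ell_{ij})\big]\le2\sqrt{\log N}.
\]
Taking expectations in \eqref{eq:sandwich} proves the lemma.
\end{proof}

\begin{lemma}\label{lem:logistic}
If $n\to\infty$ and $n'/n\to\lambda\in(0,\infty)$, then uniformly in $\eta\in[0,1]$,
\[
\sqrt{2\log n}\,\big[\Psi(\eta)-\Psi(0)\big]\to h(\eta)+\eta\log\lambda .
\]
\end{lemma}

\begin{proof}
Let $Y=\max_{i\le n}g_i$ and $Y'=\max_{j>n}g_j$. Every $J\sim p_\eta$ satisfies $g_J\le Y+(Y'-Y)\mathbf 1_{J>n}$, so
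\[
\Psi(\eta)\le\E Y+\T_{Y'-Y}(\eta).
\]
To attain equality, choose the index of $Y'$ when $Y'-Y$ exceeds its $(1-\eta)$-quantile, and the index of $Y$ otherwise. By symmetry within each group, this index has law $p_\eta$. Hence $\Psi(\eta)-\Psi(0)=\T_{Y'-Y}(\eta)$.

The difference of two independent standard Gumbel variables is standard logistic. By (F6), $\sqrt{2\log n}\,(Y'-Y)$ is uniformly integrable and converges in law to a logistic variable with location $\log\lambda$. Its quantile function therefore converges in $L^1(0,1)$ to $\log\lambda+\log\frac u{1-u}$. The integrals over $[1-\eta,1]$ converge uniformly in $\eta$, and their limit is $\eta\log\lambda+h(\eta)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:high}]
Taking expectations in \eqref{eq:G} gives $\Gamma(\eta)=2\,\E[\Phi(\eta)-\Phi(0)]-\eta\bar D^2$. By Lemma~\ref{lem:compare}, uniformly in $\eta$,
\[
\Gamma(\eta)=2\sqrt d\,\big[\Psi(\eta)-\Psi(0)\big]-\eta\bar D^2+O\Big(\log n+D^2\sqrt{\frac{\log n}d}\Big).
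\]
The error is $o(\tau)$ because $\log^3n=o(d)$ and $D^2=o(d/\log n)$. Lemma~\ref{lem:logistic} now gives \eqref{eq:high}.

If $\bar D^2/\tau\to\zeta\in(0,\infty)$, then $\Gamma(\eta)/\tau$ converges uniformly to the strictly concave function $h(\eta)+\eta(\log\lambda-\zeta)$. Its maximum is $\log(1+\lambda e^{-\zeta})$, attained only where $\eta/(1-\eta)=\lambda e^{-\zeta}$. By \eqref{eq:Qun}, $\eta/(1-\eta)=(n'/n)e^{-1/\gamma^2}$. Thus $\eta$ tends to this maximizer if and only if $\gamma^2\to1/\zeta$.
\end{proof}

\end{document}
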